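# Half the algebraic connectivity is the optimal pinning rate for large networks with unknown time-varying topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a large network of scalar agents can be pinned to a prescribed value when its undirected topology varies in time and is unknown to the controller. Suppose the algebraic connectivity is at least $\lambda$ at all times. A single impulsive controller, whose strength equals the number $n$ of agents and whose impulses are sparse enough, achieves every exponential rate below $\lambda/2$. Our main theorem is the converse. For $n\ge 20001$, no deterministic causal controller can guarantee the rate $\lambda/2$, even if it is nonlinear or adaptive, and even if it measures and actuates up to $n/20001$ nodes. Finite-dimensional linear time-invariant controllers at one node can guarantee at most $4\lambda/n$. It follows that such large networks of scalar linear agents with growth rate $\sigma>0$ and coupling strength $c$ can be pinned from one node, for all admissible topologies, if and only if $c\lambda>2\sigma$. We also prove that one impulsive controller locally pins nonlinear nodes on directed graphs with a common positive left eigenvector, provided transverse errors contract faster than errors of an isolated node grow.

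**Keywords:** consensus, synchronization, impulsive pinning control, time-varying topology, limits of feedback.

## I. Introduction

In a consensus algorithm, every agent moves toward the states of its neighbors. When the links change in time, the algorithm reads

$$\dot x(t)=-L(t)x(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

where $L(t)$ is a graph Laplacian. If the graphs are undirected with algebraic connectivity at least $\lambda$, the agents agree at the exponential rate $\lambda$, however large the network is [1]. The corresponding model for synchronization is

$$\dot x_i=f(x_i,t)-c\sum_{j=1}^n l_{ij}(t)H(x_j),\qquad x_i\in\mathbb R^m. \tag{2}$$

Pinning control selects the common value, or the common trajectory, by acting on a few nodes. Chen, Liu and Lu [2] showed that one continuous controller suffices if the coupling is strong enough. However, static feedback at one node is limited by the smallest eigenvalue of the grounded Laplacian. On an undirected graph this eigenvalue is at most the degree of the pinned node divided by $n-1$ [3]. A network of bounded degree may therefore agree quickly and yet follow its controller only at a rate of order $1/n$.

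Impulsive pinning acts only at isolated times. Sufficient conditions for synchronization by one impulsive controller were given in [4], [5]. The recent event-triggered scheme in [6] uses strengths at most one and again requires a grounded Laplacian condition. For switching graphs, a sufficient bound on the instability that a leader-following network can tolerate was obtained in [7], where the coupling gain of all agents is also designed.

The closest work is that of Liu, Lu and Chen [8], who studied the controller

$$x_1(t_k^+)-s=(1-b_k)\,[x_1(t_k^-)-s] \tag{3}$$

on a fixed directed graph. They found that sparse impulses may have strengths in $(0,1/\xi_1)$, where $\xi$ is the normalized left null vector of $L$. For undirected graphs the endpoint is $1/\xi_1=n$. They did not examine what such large strengths can achieve, and they left pinning synchronization as a further problem.

We show that (3), used at the excluded endpoint $b_k=1/\xi_1$, is optimal for large time-varying networks. The results are as follows.

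1. On time-varying directed graphs with a common positive left eigenvector and connectivity $\lambda$, controller (3) achieves every rate below $\lambda/2$ (Theorem 1).
2. If $n\ge 20001q$, no deterministic causal controller that measures and actuates $q$ scalar agents can guarantee the rate $\lambda/2$. This holds already for undirected graphs with measurable weights and degrees at most $5\lambda$ (Theorem 2).
3. On the same graphs, a finite-dimensional linear time-invariant controller at one node cannot guarantee more than $4\lambda/n$ (Theorem 3).
4. For smooth nodes and a common positive left eigenvector, controller (3) locally pins (2) when the uniform transverse contraction rate exceeds the uniform growth rate of an isolated node (Theorem 4). For scalar linear nodes on the large networks of item 2, this condition is also necessary, for all controllers (Corollary 2).

Thus, in the worst case, neither memory, nor continuous measurement, nor access to a small fixed fraction of all nodes improves on the rate of one impulsive controller.

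Some of our tools have earlier sources. The splitting into a weighted average and a disagreement comes from [9], [8]. Pausing between actions is the act-and-wait idea [10]. Proving a limit of feedback by keeping a set of plants consistent with the data is in the spirit of Xie and Guo [11]. The proof of Theorem 3 adapts the gain margin argument of [12], and the advantage of periodic over time-invariant controllers for gain margins is known from [13]. The main new step is the construction in Section IV, in which the network stores part of the controller's own input and later uses it to mask the average.

Section II fixes the model. Section III states the two main theorems and proves the first. Section IV proves the limitations. Section V treats synchronization, Section VI gives examples, and Section VII concludes.

## II. Mathematical preliminaries

A Laplacian is a matrix with nonpositive off-diagonal entries and zero row sums. Let $\xi$ be a positive vector with $\sum_i\xi_i=1$, and let $\Xi=\operatorname{diag}(\xi)$. For scalar or vector states put

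$$\bar x=\sum_i\xi_ix_i,\qquad V(x)=\sum_i\xi_i|x_i-\bar x|^2,\qquad \|x\|^2=|\bar x|^2+V(x).$$

**Definition 1.** Let $L(\cdot)$ be a bounded measurable function whose values are $n\times n$ Laplacians.

- We write $L\in\mathbf L(\xi,\lambda)$ if $\xi^\top L(t)=0$ and $x^\top\Xi L(t)x\ge\lambda V(x)$ for all $t$ and all $x\in\mathbb R^n$.
- We write $L\in\mathbf S(\lambda)$ if every $L(t)$ is symmetric, its second smallest eigenvalue is at least $\lambda$, and $l_{ii}(t)\le5\lambda$ for all $i$.

Here $\lambda>0$. We have $\mathbf S(\lambda)\subset\mathbf L(\xi,\lambda)$ with $\xi_i=1/n$. Every fixed strongly connected graph belongs to some $\mathbf L(\xi,\lambda)$.

**Lemma 1** ([1], [8]). *If $L\in\mathbf L(\xi,\lambda)$, then along (1) the average $\bar x$ is constant and $\dot V\le-2\lambda V$.*

Indeed, $\dot{\bar x}=-\xi^\top Lx=0$ and $\dot V=-2x^\top\Xi Lx$.

In the consensus problem we translate the prescribed value to $s=0$. Let nodes $1,\dots,q$ be pinned, and let $B$ consist of the first $q$ columns of the identity matrix. To cover continuous and impulsive inputs together, we write

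$$x(t)=x(0)-\int_0^tL(t')x(t')\,dt'+BU(t). \tag{4}$$

The cumulative input $U:[0,\infty)\to\mathbb R^q$ is locally bounded and measurable, with $U(0)=0$. An impulse is a jump of $U$. For each such $U$, (4) has a unique locally bounded solution. The *output* is $(x_1,\dots,x_q)$. A *scenario* is a pair $\omega=(L(\cdot),x(0))$ with $L\in\mathbf S(\lambda)$.

**Definition 2.** A *controller on $q$ nodes* assigns an input $U_\omega$ to each scenario $\omega$, subject to the following condition.

**(C)** If the input $U_\omega$ produces the same output on $[0,T]$ in the scenarios $\omega$ and $\omega'$, then $U_{\omega'}=U_\omega$ on $[0,T]$.

**Remark 1.** Every deterministic causal output feedback whose closed-loop solutions exist and are unique on each interval $[0,T]$ satisfies (C). Under the hypothesis of (C), the input $U_\omega$ solves the closed loop of $\omega'$ on $[0,T]$, and uniqueness applies. The feedback may be nonlinear, adaptive, event-triggered or of infinite memory. It may know $n$ and $\lambda$, and its measurements are exact.

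## III. Pinning consensus on time-varying graphs

**Theorem 1.** *Let $L\in\mathbf L(\xi,\lambda)$. Apply (3) to (1) with $b_k=1/\xi_1$ and $t_k=k\tau$, $k\ge1$, where $\lambda\tau>\ln(4/\xi_1)$. Then*

$$\|x(t)\|\le Me^{-\rho t}\|x(0)\|,\qquad \rho=\frac\lambda2-\frac{\ln(4/\xi_1)}{2\tau}, \tag{5}$$

*where $M$ depends only on $\xi_1$ and $\lambda\tau$.*

Our main result says that the factor $1/2$ cannot be improved by any design.

**Theorem 2.** *Let $q\ge1$ and $n\ge20001q$. For every controller on $q$ nodes there is a scenario in which*

$$\limsup_{t\to\infty}e^{\lambda t/2}\|x(t)\|=\infty. \tag{6}$$

Let $\rho^*(n,q)$ be the supremum of the numbers $\rho$ for which some controller on $q$ nodes gives $\|x(t)\|=O(e^{-\rho t})$ in every scenario. The two theorems determine it.

**Corollary 1.** *If $n\ge20001q$, then $\rho^*(n,q)=\lambda/2$. The single impulsive controller (3) with $b_k=n$ approaches this rate as $\tau\to\infty$.*

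**Remark 2.** The constant $20001$ has not been optimized. For all $n\ge q+2$ we have $\lambda/2\le\rho^*\le\lambda$, because on the complete graph with weights $\lambda/n$ the difference of two unpinned states decays exactly at rate $\lambda$. The loss of one half is due to lack of information. A controller that could read $\bar x$ would cancel it with one impulse and obtain the rate $\lambda$.

Theorem 1 rests on an estimate over one period. We state it for vector states, since it is used again in Section V.

**Lemma 2.** *Suppose that, for $t'\le t$ between consecutive impulses,*

$$|\bar x(t)|\le Ke^{\sigma(t-t')}|\bar x(t')|,\qquad V(x(t))^{1/2}\le Ke^{-\gamma(t-t')}V(x(t'))^{1/2}, \tag{7}$$

*where $K\ge1$ and $\sigma\ge0$. Let (3) act with $s=0$, $t_k=k\tau$ and $1-\eta\le b_k\xi_1\le1$, where $0\le\eta\le1$. Define*

$$E(x)=\max\{|\bar x|,\ e^{(\gamma+\sigma)\tau/2}V(x)^{1/2}\},\qquad p=\xi_1^{-1/2}e^{-(\gamma-\sigma)\tau/2}.$$

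*Then*

$$E(x(t_{k+1}^-))\le K\big(p+\max\{\eta e^{\sigma\tau},p^2\}\big)\,E(x(t_k^-)). \tag{8}$$

*Proof.* Write $x=x(t_k^-)$, $\alpha=|\bar x|$ and $\beta=V(x)^{1/2}$. The vector $d=(1/\xi_1,0,\dots,0)^\top$ has $\bar d=1$ and $V(d)=1/\xi_1-1$. Since $x_1-\bar x=\sum_i\xi_i(d_i-1)(x_i-\bar x)$, the Cauchy–Schwarz inequality gives $|x_1-\bar x|\le V(d)^{1/2}\beta$.

The impulse replaces $x_i$ by $x_i^+=x_i-b_k\xi_1d_ix_1$. Hence

$$|\bar x^+|=|(1-b_k\xi_1)\bar x-b_k\xi_1(x_1-\bar x)|\le\eta\alpha+\xi_1^{-1/2}\beta,$$

$$V(x^+)^{1/2}\le\beta+V(d)^{1/2}\big(\alpha+V(d)^{1/2}\beta\big)\le\xi_1^{-1/2}\alpha+\xi_1^{-1}\beta.$$

Now use $\alpha\le E(x)$, $\beta\le e^{-(\gamma+\sigma)\tau/2}E(x)$ and (7). At time $t_{k+1}^-$, the two entries of $E$ are at most

$$K(\eta e^{\sigma\tau}+p)E(x)\qquad\text{and}\qquad K(p+\xi_1^{-1}e^{-\gamma\tau})E(x).$$

Finally, $\xi_1^{-1}e^{-\gamma\tau}\le p^2$ because $\sigma\ge0$. ∎

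*Proof of Theorem 1.* By Lemma 1, we may apply Lemma 2 with $K=1$, $\sigma=0$, $\gamma=\lambda$ and $\eta=0$. Since $p<1/2$, the factor in (8) is at most $2p=e^{-\rho\tau}$. The norms $E$ and $\|\cdot\|$ are equivalent, with constants depending on $\lambda\tau$. An impulse multiplies $\|x\|$ by at most $1+1/\xi_1$, and $\|x\|$ does not increase between impulses. This gives (5). ∎

**Remark 3.** An error in the average becomes a disagreement at one impulse. What remains of that disagreement corrupts the next reading of $x_1$ and becomes an error in the average again. The network contracts the error during only one of these two periods, which explains the factor $1/2$.

**Remark 4.** Rough knowledge of $\xi_1$ costs only a logarithm. If $1/2\le b_k\xi_1\le1$ and $\lambda\tau=\ln(16/\xi_1)$, the factor in (8) is $3/4$. The resulting rate is $\lambda\ln(4/3)/\ln(16/\xi_1)$.

## IV. Optimality of the pinning rate

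To prove Theorem 2, rescale time so that $\lambda=1$, and put $\nu=(n-q)/q\ge20000$. The index $r$ runs over the pinned nodes, and $\langle\cdot\rangle$ denotes the average over $r$. The other $n-q$ nodes are called *free*, and $w$ is the average of their states.

The proof has three parts. We first describe a family of graphs in which two groups of free nodes serve as reservoirs. We then show that these graphs can make a whole interval of initial averages indistinguishable. Finally, we shrink this interval in response to the controller.

### A. A family of graphs

Choose disjoint sets $P_+$ and $P_-$, each of $q$ free nodes. Take parameters satisfying

$$a_r\ge1,\qquad a_r^\pm\ge0,\qquad a_r+a_r^++a_r^-\le5. \tag{9}$$

Form a graph by adding the following edge weights:

- $(1-\langle a\rangle/\nu)/(n-q)$ between any two free nodes;
- $a_r/(n-q)$ between $r$ and each free node;
- $a_r^\pm/q$ between $r$ and each node of $P_\pm$.

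All degrees are at most $5$. The first two kinds of edges already give

$$x^\top Lx\ge\sum_{r\le q}a_r(x_r-w)^2+\sum_{i>q}(x_i-w)^2\ge\sum_{i=1}^n(x_i-\bar x)^2.$$

Hence any measurable parameters satisfying (9) define an element of $\mathbf S(1)$.

We consider states equal to $w+z_\pm$ on $P_\pm$ and to $w+z_0$ on the remaining free nodes. Put

$$v_r=x_r-w,\qquad \varphi_r^\pm=a_r^\pm(v_r-z_\pm),\qquad F_r=a_rv_r+\varphi_r^++\varphi_r^-.$$

Thus $F_r$ is the total flow out of node $r$. If $x_r(0)=0$ for all $r$, equation (4) becomes

$$x_r=U_r-\int_0^tF_r,\qquad \dot w=\frac{\langle F\rangle}\nu, \tag{10}$$

$$\dot z_\pm=-z_\pm+\langle\varphi^\pm\rangle-\frac{\langle\varphi^++\varphi^-\rangle}\nu,\qquad \dot z_0=-z_0-\frac{\langle\varphi^++\varphi^-\rangle}\nu. \tag{11}$$

We always take $x_r(0)=0$, $z_\pm(0)=\pm1$ and $z_0(0)=0$. For any functions $\varphi_r^\pm$, (11) preserves the identity $qz_++qz_-+(n-3q)z_0=0$, as the definition of $w$ requires. The only undetermined initial datum is $\theta=w(0)$.

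### B. Hiding the average

A *record* consists of an input $U$ and a piecewise constant real function $\hat\theta$. It determines functions $X_r$, $W$ and $y_r$ through the linear equations

$$X_r=U_r-2\int_0^ty_r,\qquad W=\frac2\nu\int_0^t\langle y\rangle,\qquad y_r=X_r-\hat\theta-W. \tag{12}$$

Here $X=(X_r)$ is the output that will be shown to the controller, and $\hat\theta+W$ is the value that $w$ appears to have.

The record also determines two reservoir levels by

$$\dot Z_\pm=-Z_\pm+\langle g^\pm\rangle,\qquad Z_\pm(0)=1, \tag{13}$$

where

$$N=\max\{Z_+,Z_-\},\qquad g_r^\pm=\max\{\pm y_r-2N,\,0\}.$$

The right side of (13) is globally Lipschitz in $(Z_+,Z_-)$, so the solution exists and is unique. The functions $e^tZ_\pm$ and $e^tN$ are continuous and nondecreasing.

Let $T_j$ be the first time at which $e^tN(t)=12^j$, with $T_j=\infty$ if there is none. Thus $T_0=0$. We call $[T_j,T_{j+1})$ *stage $j$*. It is *positive* if $Z_+(T_j)=N(T_j)$, and *negative* otherwise. Put

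$$h_j=12^j/8.$$

**Definition 3.** A number $\theta$ is *hidden up to time $T$* if $\delta(t)=\hat\theta(t)-\theta$ satisfies the following on the part of each stage $j$ lying in $[0,T)$. It is nonnegative if the stage is positive, it is nonpositive if the stage is negative, and

$$e^t|\delta(t)|\le h_j,\qquad \int e^t|\delta(t)|\,dt\le\tfrac32h_j. \tag{14}$$

**Lemma 3.** *Let $\theta$ be hidden up to time $T$. There are measurable parameters on $[0,T)$, satisfying (9), for which the input $U$ and the initial value $w(0)=\theta$ give*

$$x_r=X_r,\qquad w=\theta+W\qquad\text{on }[0,T].$$

*Moreover,*

$$\max_i|x_i(t)|\ge2h_je^{-t}\qquad\text{for }t<T\text{ in stage }j. \tag{15}$$

*The parameters at time $t$ depend only on $\theta$ and on the record on $[0,t]$.*

*Proof.* We first prescribe the flows and then recover the weights. Put $v_r=X_r-\theta-W=y_r+\delta$. In stage $j$ we have $N\ge8h_je^{-t}\ge8|\delta|$. For each $r$ and $t$ there are two cases.

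*Case A: $|y_r|\ge2|\delta|$.* Set

$$\varphi_r^+=g_r^+,\qquad \varphi_r^-=-g_r^-,\qquad a_r=\frac{2y_r-\varphi_r^+-\varphi_r^-}{v_r}.$$

If $v_r=0$, then $y_r=\delta=0$ and we take $a_r=2$. Otherwise the numerator and the denominator both have the sign of $y_r$. The numerator has modulus $\min\{2|y_r|,|y_r|+2N\}$, and $|y_r|/2\le|v_r|\le|y_r|+|\delta|$. Therefore $1\le a_r\le4$.

*Case B: $|y_r|<2|\delta|$.* Here $g_r^\pm=0$. Set $a_r=2$ and

$$(\varphi_r^+,\varphi_r^-)=\begin{cases}(-2\delta,\,0),&\delta>0,\\ (0,\,-2\delta),&\delta<0.\end{cases}$$

In both cases

$$a_rv_r+\varphi_r^++\varphi_r^-=2y_r,\qquad g_r^\pm-2|\delta|\le\pm\varphi_r^\pm\le g_r^\pm. \tag{16}$$

Define $z_\pm$ and $z_0$ by (11) with these flows. By (16),

$$(1-\nu^{-1})\langle g^+\rangle-2|\delta|\ \le\ \dot z_++z_+\ \le\ (1-\nu^{-1})\langle g^+\rangle+\nu^{-1}\langle g^-\rangle.$$

The upper bound and (13) give $z_+\le(1-\nu^{-1})Z_++\nu^{-1}Z_-\le N$. In a positive stage $j$, the lower bound and (14) give

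$$e^tz_+\ge(1-\nu^{-1})e^tZ_+-3\sum_{i\le j}h_i\ge\Big(8-\frac8\nu-\frac{36}{11}\Big)h_j\ge4h_j. \tag{17}$$

Symmetrically, $-z_-\le N$ at all times, and $-e^tz_-\ge4h_j$ in a negative stage $j$.

Now define $a_r^\pm=\varphi_r^\pm/(v_r-z_\pm)$ when $\varphi_r^\pm\ne0$, and $a_r^\pm=0$ otherwise. We check $a_r^+$; the argument for $a_r^-$ is symmetric.

- In Case A with $g_r^+>0$, we have $v_r-z_+\ge y_r-|\delta|-N\ge g_r^+$. Hence $0<a_r^+\le1$.
- In Case B with $\delta>0$, the stage is positive. By (14) and (17), $z_+\ge4\delta$, while $v_r<3\delta$. Hence $0<a_r^+\le2$.

At most one of $a_r^+$ and $a_r^-$ is nonzero, so (9) holds in both cases.

With these parameters, $F_r=2y_r$ by (16). Comparing (12) with (10), we see that $x_r=X_r$, $w=\theta+W$ and the functions $z_\pm,z_0$ solve the network equations. By uniqueness, they are the solution. Finally, $|z_\pm|\le2\max_i|x_i|$, so (17) and its counterpart give (15). ∎

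The next lemma shows that the controller cannot move the average far without filling a reservoir. Put

$$\varepsilon=768/20000=0.0384.$$

**Lemma 4.** *If $T_j\le t'\le t\le T_{j+1}$ and $t$ is finite, then*

$$|W(t)-W(t')|\le\varepsilon h_je^{-t'}. \tag{18}$$

*Proof.* We have $\langle|y|\rangle\le2N+\langle g^+\rangle+\langle g^-\rangle$. By the definition of $T_{j+1}$, $\int_{t'}^tN\le12^{j+1}e^{-t'}$. By (13),

$$\int_{t'}^t\langle g^\pm\rangle\le e^{-t'}e^tZ_\pm(t)\le12^{j+1}e^{-t'}.$$

Therefore $|W(t)-W(t')|\le8\nu^{-1}12^{j+1}e^{-t'}=768\,\nu^{-1}h_je^{-t'}$. ∎

### C. Proof of Theorem 2

Fix a controller. Call a record *genuine on $[0,T]$* if $U$ and $X$ are the closed-loop input and output of some scenario on that interval.

*Step 1: continuing a record.* Suppose the record is genuine on $[0,T]$ and $\theta$ is hidden up to $T$. Let $\omega$ be the scenario that uses the parameters of Lemma 3 before $T$, and $(a_r,a_r^+,a_r^-)=(2,0,0)$ from $T$ on. By Lemma 3 and (C), $U_\omega=U$ on $[0,T]$.

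Extend the record by $U=U_\omega$ and $\hat\theta=\theta$ on $[T,\infty)$. After $T$, the flows in $\omega$ are $F_r=2(x_r-w)$, so (10) coincides with (12). The extended record is therefore genuine on every interval, and $w=\theta+W$ in $\omega$. We call this operation *continuing from $T$ with $\theta$*.

*Step 2: the construction.* We build the record one stage at a time, together with nested closed intervals $J_j$ of lengths $I_j>0$. At time $T_j$ we require:

- (i) the record is genuine on $[0,T_j]$;
- (ii) every $\theta\in J_j$ is hidden up to $T_j$;
- (iii) $e^{T_j}I_j\le h_j/12$.

For $j=0$ these hold with $J_0=[0,1/96]$.

Assume they hold for $j$ and that stage $j$ is positive. For a negative stage, replace "right" by "left" below. Define $T_j^*>T_j$ by

$$I_j=h_je^{-T_j^*}. \tag{19}$$

Continue from $T_j$ with the right endpoint of $J_j$. For every $\theta\in J_j$ we then have $0\le\delta\le I_j$. On $[T_j,\min\{T_j^*,T_{j+1}\})$, (19) gives $e^t\delta\le h_j$ and $\int e^t\delta\,dt\le h_j$. So all of $J_j$ is hidden up to $\min\{T_j^*,T_{j+1}\}$.

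If $T_{j+1}\le T_j^*$, call the stage *short*. Keep the record up to $T_{j+1}$ and put $J_{j+1}=J_j$. Then (i)–(iii) hold for $j+1$, since $e^{T_{j+1}}I_j\le h_j=h_{j+1}/12$.

Otherwise call the stage *long*, and keep the record only up to $T_j^*$. Let $\theta_j$ be either the midpoint or the right endpoint of $J_j$, whichever gives the larger value of $|\theta+W(T_j^*)|$. Call this value $D_j$. The two candidates are $I_j/2$ apart, and the remaining endpoint is twice the midpoint minus the right endpoint. Hence

$$I_j\le4D_j,\qquad \max_{\theta\in J_j}|\theta+W(T_j^*)|\le3D_j. \tag{20}$$

Continue from $T_j^*$ with $\theta_j$, and let $T_{j+1}>T_j^*$ refer to this new record. By (18)–(20),

$$|\theta_j+W(t)|\ge D_j-\varepsilon I_j\ge(1-4\varepsilon)D_j>0\qquad(T_j^*\le t\le T_{j+1}). \tag{21}$$

If $T_{j+1}=\infty$, then $w$ stays away from zero in the scenario used for this continuation. In that case (6) holds and the proof is finished.

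If $T_{j+1}<\infty$, keep the record up to $T_{j+1}$. Let $J_{j+1}$ have right endpoint $\theta_j$ and length

$$I_{j+1}=\tfrac12h_je^{-T_{j+1}}\le\tfrac12I_j. \tag{22}$$

Then $J_{j+1}\subset J_j$. For $\theta\in J_{j+1}$ we have $0\le\delta\le I_{j+1}$ on $[T_j^*,T_{j+1})$. This respects the pointwise bound in (14) and adds at most $h_j/2$ to the integral. So (i)–(iii) again hold for $j+1$.

We may now assume that all $T_j$ are finite.

*Step 3: a nondecreasing quantity.* Put

$$R_j=\max_{\theta\in J_j}|\theta+W(T_j)|,\qquad \Phi_j=I_j\Big(e^{T_j}R_j+\frac{\varepsilon h_j}{11}\Big)>0.$$

In a short stage, (18) gives

$$e^{T_{j+1}}R_{j+1}\ge e^{T_j}R_{j+1}\ge e^{T_j}R_j-\varepsilon h_j.$$

Since $h_{j+1}-h_j=11h_j$ and $I_{j+1}=I_j$, it follows that $\Phi_{j+1}\ge\Phi_j$.

In a long stage, (18) and (20) give $R_j\le3D_j+\varepsilon h_je^{-T_j}$. Using (iii) and $I_j\le4D_j$, we get

$$\Phi_j\le3D_je^{T_j}I_j+\frac{12}{11}\varepsilon h_jI_j\le\Big(\frac14+\frac{48\varepsilon}{11}\Big)h_jD_j\le0.418\,h_jD_j.$$

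On the other hand, (21) and (22) give

$$\Phi_{j+1}\ge\tfrac12h_j(1-4\varepsilon)D_j\ge0.423\,h_jD_j.$$

Thus $\Phi_{j+1}\ge1.01\,\Phi_j$ in every long stage.

*Step 4: a single scenario.* Choose $\theta\in\bigcap_jJ_j$. It is hidden up to every $T_j$, and the parameters given by Lemma 3 for different $j$ agree where both are defined. They define one scenario on $[0,\sup_jT_j)$. If this interval is bounded, extend the parameters by $(2,0,0)$. By (i) and (C), the closed-loop solution of this scenario coincides on each $[0,T_j]$ with the solution in Lemma 3.

Let $Y_j=\max_i|x_i(T_j)|$. By (15), $h_je^{-T_j}\le Y_j/2$. Since $x$ is locally bounded and $h_j\to\infty$, this forces $T_j\to\infty$. By (iii) we also have

$$I_j\le Y_j/24,\qquad R_j\le|w(T_j)|+I_j\le2Y_j.$$

Consequently $\Phi_j\le e^{T_j}Y_j^2$.

If infinitely many stages are long, then $\Phi_j\to\infty$ by Step 3. Otherwise $I_j$ is eventually constant, and $Y_j\ge24I_j$ stays away from zero. In both cases $e^{T_j/2}Y_j\to\infty$, which proves (6). ∎

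**Remark 5.** For $q=1$, the parameter set (9) is a simplex with four vertices, and $L$ is affine in the parameters. Piecewise constant vertex-valued signals are weak-* dense among measurable signals in the simplex. For a prescribed schedule $(t_k,b_k)$ with $t_k\to\infty$, the state at a given time depends weak-* continuously on $L(\cdot)$. Hence, for $n\ge20001$, no such schedule gives $\|x(t)\|\le Me^{-\lambda t/2}\|x(0)\|$ uniformly over ordinary switching among four fixed graphs.

### D. Time-invariant controllers

Linear time-invariant feedback falls short of the optimal rate by a factor of order $n$, whatever its order.

**Theorem 3.** *Let a finite-dimensional linear time-invariant controller measure and actuate node 1. Suppose that for every fixed complete graph $L=\mu(I-\mathbf 1\mathbf 1^\top/n)$ with $\lambda\le\mu\le2\lambda$, all closed-loop eigenvalues have real part at most $-\rho<0$. Then $\rho\le4\lambda/n$.*

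*Proof.* With $u=\dot U$, we have $\dot x_1=-\mu(x_1-\bar x)+u$ and $\dot{\bar x}=u/n$. Write the controller's transfer function as $-C_1(\zeta)/C_0(\zeta)$, where $C_0$ is the characteristic polynomial of its state matrix. The closed loop of this subsystem has characteristic polynomial

$$Q_\mu(\zeta)=\zeta(\zeta C_0+C_1)+\mu(\zeta C_0+C_1/n).$$

For $\mu\in[\lambda,2\lambda]$, it has no zero in $\operatorname{Re}\zeta>-\rho$. In particular, $C_1(0)\ne0$.

The function $G=Q_\lambda/Q_{2\lambda}$ is holomorphic in this half-plane. It omits $(-\infty,0]$, because every convex combination of $Q_\lambda$ and $Q_{2\lambda}$ is some $Q_\mu$. Direct calculation gives $G(0)=1/2$ and $G'(0)/G(0)=n/(2\lambda)$. The principal square root of $G$ has positive real part, so the Schwarz–Pick lemma yields

$$\frac n{4\lambda}=\frac{|(\sqrt G)'(0)|}{\sqrt{G(0)}}\le\frac1\rho.\qquad∎$$

## V. Pinning synchronization

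Consider (2) with bounded measurable $L(\cdot)$ satisfying $\xi^\top L(t)=0$ for a fixed positive $\xi$. Let $\dot s=f(s,t)$. Assume that $f$ is continuous, and that $f$ and $H$ are $C^2$ in the state, with first and second derivatives bounded in a tube of fixed radius around $s(t)$. The variational equation is

$$\dot e_i=Df(s(t),t)e_i-c\sum_jl_{ij}(t)DH(s(t))e_j. \tag{23}$$

Its average obeys the variational equation of an isolated node, $\dot{\bar e}=Df(s(t),t)\bar e$, and the differences $e_i-\bar e$ again solve (23). So, when (7) is applied to (23), $\sigma$ bounds the growth rate of an isolated node, and $\gamma$ is a transverse contraction rate in the sense of master stability analysis [14]. Both bounds are required to be uniform in the initial time.

**Theorem 4.** *Suppose all solutions of (23) satisfy (7) for all $t\ge t'\ge0$, with $\gamma>\sigma\ge0$. Let $0<\rho<(\gamma-\sigma)/2$. For every sufficiently large $\tau$, controller (3) with $s=s(t_k)$, $b_k=1/\xi_1$ and $t_k=k\tau$ makes the solution $x_1=\dots=x_n=s(t)$ of (2) locally exponentially stable with rate $\rho$.*

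*Proof.* For large $\tau$, the number $p$ of Lemma 2 satisfies $p\le1$ and $2Kp\le e^{-\rho\tau}/2$. Fix such a $\tau$. By Lemma 2 with $\eta=0$, the linearized map from $t_k^-$ to $t_{k+1}^-$ has $E$-norm at most $e^{-\rho\tau}/2$.

The impulse is linear in the error $e_i=x_i-s$. By the derivative bounds and Gronwall's inequality, for small $E(e)$ the solution stays in the tube for one period, and the nonlinear map differs from the linearized one by at most $CE(e)^2$. Both $C$ and the required smallness are independent of $k$.

On a sufficiently small $E$-ball, each period therefore multiplies $E(e)$ by at most $e^{-\rho\tau}$. Gronwall's inequality also bounds the error within each period, and on $[0,\tau)$, by a constant times its starting value. ∎

If $H(x)=x$ and $L\in\mathbf L(\xi,\lambda)$, the propagator of (23) is the Kronecker product of those of $\dot x=-cL(t)x$ and of the isolated variational equation. We may then take $\gamma=c\lambda-\sigma$, and the condition of Theorem 4 becomes $c\lambda>2\sigma$. This condition cannot be weakened in general.

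**Corollary 2.** *Let $\sigma,c>0$ and $n\ge20001q$. Consider the scalar agents*

$$dx=(\sigma I-cL(t))x\,dt+B\,dU,\qquad L\in\mathbf S(\lambda).$$

*There is a controller on $q$ nodes giving $x(t)\to0$ in every scenario if and only if $c\lambda>2\sigma$. In that case one impulsive controller of strength $n$ gives global exponential convergence. If $c\lambda\le2\sigma$, every controller has an unbounded closed-loop solution.*

*Proof.* The function $\tilde x=e^{-\sigma t}x$ solves (4) with Laplacian $cL\in\mathbf S(c\lambda)$ and input

$$\tilde U(t)=e^{-\sigma t}U(t)+\sigma\int_0^te^{-\sigma t'}U(t')\,dt'.$$

The map $U\mapsto\tilde U$ is causal with a causal inverse, so it preserves (C). The change of variables also preserves (3).

If $c\lambda>2\sigma$, Theorem 1 with large $\tau$ makes $\tilde x$ decay at a rate above $\sigma$. If $c\lambda\le2\sigma$, then $\|x(t)\|\ge e^{c\lambda t/2}\|\tilde x(t)\|$, and Theorem 2 makes the right side unbounded in some scenario. ∎

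**Remark 6.** Without control, these agents synchronize in every scenario exactly when $c\lambda>\sigma$. Prescribing their trajectory from one node therefore doubles the critical coupling. Applying Theorem 3 to $\tilde x$ shows that a finite-dimensional linear time-invariant controller at that node would need $c\lambda\ge n\sigma/4$.

## VI. Examples

The numbers below are computed from the theorems; no simulation is involved.

### A. Example 1

Let $n=10^5$ and $L\in\mathbf S(1)$. The guaranteed rates compare as follows.

| Controller | Guaranteed rate |
|---|---|
| Any finite-dimensional linear time-invariant controller at one node | at most $4\times10^{-5}$ |
| (3) with $n/2\le b_k\le n$ and $\tau=\ln(16n)\approx14.3$ | at least $0.02$ |
| (3) with $b_k=n$ and $\tau=26$ | at least $0.25$ |
| (3) with $b_k=n$ and $\tau=130$ | at least $0.45$ |
| Any controller on up to four nodes | at most $0.5$ |

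### B. Example 2

Let $m=2$, $s=0$ and $H(x)=\operatorname{diag}(1,-1)x$. Let $f$ be an autonomous $C^2$ field with $f(0)=0$ and $Df(0)=\operatorname{diag}(1,-9)$. Take a fixed connected undirected graph. An eigenvalue $\mu$ of $cL$ gives the exponents $1-\mu$ and $\mu-9$, so the synchronization region is the bounded interval $(1,9)$.

The classical pinning term $-\kappa H(x_1)$, with $\kappa\ge0$, replaces $cL$ by $cL+\operatorname{diag}(\kappa,0,\dots,0)$. The smallest eigenvalue of this matrix is at most $cl_{11}/(n-1)$, and the largest is at least $cl_{11}$. For $n\ge11$ they cannot both lie in $[1,9]$. Hence this scheme fails for every $c$ and $\kappa$.

In contrast, if the nonzero eigenvalues of $cL$ lie in $[3,7]$, then (7) holds with $K=1$, $\sigma=1$ and $\gamma=2$. By Theorem 4, one impulsive controller locally pins the network at any rate below $1/2$, for every $n$.

## VII. Conclusions

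For large undirected networks of scalar agents with unknown time-varying weights, the best guaranteed pinning rate is exactly half the lower bound on the algebraic connectivity. One memoryless impulsive controller approaches this rate. No deterministic causal controller on up to a small fixed fraction of the nodes exceeds it. For unstable scalar linear agents this gives the exact threshold $c\lambda>2\sigma$, and the same controller gives local pinning synchronization of nonlinear nodes.

The results have three limits. The impulses have strength $1/\xi_1$, so the pinned node undergoes large transients, and the basin in Theorem 4 may shrink with $n$ and $\tau$. The converse is a worst-case statement, and it does not exclude faster pinning of a fixed graph or of particular vector-valued agents. Finally, the exact value of $\rho^*(n,q)$ for $q+2\le n<20001q$ is located here only within a factor of two.
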